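# ADAPTIVE TREATMENT ALLOCATION WHEN THE HORIZON IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Consider $k$ populations from a one-parameter exponential family whose parameters have a positive Lipschitz prior density on a compact cube. For normal populations, smooth priors on $\mathbb R^k$ with suitably decaying tails are also allowed. Lai (1987) showed that the minimal Bayes risk for a known horizon $N$ is asymptotic to $\frac12A(\log N)^2$. We determine the cost of not knowing $N$. A single rule, which puts $t\log t$ in place of $N$ in Lai's confidence bounds at stage $t$, exceeds the minimal Bayes risk by at most $A\log N\log\log N+o(\log N)$. No rule can improve on this by a fixed positive multiple of $\log N$ for all large $N$. The excess risks that one rule can achieve at different horizons are characterized, up to $O(\log N)$, by a Kraft inequality. For any random horizon with $E(\log N)^4\le K^4$, the same confidence bounds, with an effective horizon computed from the hazard rate, are Bayes to within $o(K)$.

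## 1. Introduction and summary

Let $\Pi_1,\dots,\Pi_k$, $k\ge2$, have densities $e^{\theta_jy-\psi(\theta_j)}$ with respect to a common measure. The mean is $\mu=\psi'$, and the Kullback–Leibler number is
$$I(\theta,\lambda)=\psi(\lambda)-\psi(\theta)-(\lambda-\theta)\mu(\theta).$$
An allocation rule $\varphi$ selects a population $\varphi_t$ at each stage $t=1,2,\dots$, using the past observations and possibly randomization. Let $T_j(t)$ count the observations from $\Pi_j$ in the first $t$ stages, and put $\theta^*=\max_j\theta_j$. For a prior $H$, define
$$r_N(\varphi)=\int\sum_j\{\mu(\theta^*)-\mu(\theta_j)\}E_{\boldsymbol\theta}T_j(N)\,dH(\boldsymbol\theta),\qquad r_N^*=\inf_\varphi r_N(\varphi).\tag{1.1}$$
Lai (1987) proved that $r_N^*\sim\frac12A(\log N)^2$, where $A$ measures the prior density of ties for the best population. The rules that he showed to attain this compare upper confidence bounds whose widths depend on $N$.

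In a clinical application $N$ is the number of patients who will ever receive one of the treatments, and it is seldom known. Two questions arise. What is lost when one rule has to serve for every $N$? And what should be done when only a distribution for $N$ is available? The second question is the bandit problem with the general discount sequence $P(N\ge t)$, studied by Berry and Fristedt (1985). The geometric case was solved by Gittins (1979) for independent priors and treated asymptotically by Chang and Lai (1987). The index theorem does not extend to general sequences.

Previous work on unknown horizons has mainly sought rules that keep a leading term or a rate. This is so for Lai and Robbins (1985), Degenne and Perchet (2016) and Besson and Kaufmann (2018). The closest rules to ours are those of Garivier and Cappé (2011) and Kaufmann (2018), which replace $N$ by $t$ or by $t(\log t)^c$. Kaufmann proves first-order frequentist optimality for large enough $c$.

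Second-order terms at a fixed parameter are studied by Honda and Takemura (2015) and Garivier, Ménard and Stoltz (2019). Nonasymptotic bounds related to Lai's are given by Atsidakou et al. (2023) and Ren and Zhang (2024). Sellke and Valiant (2026) allow general discount sequences and obtain a factor of 2 for the number of wrong selections. We know of no earlier result that determines the Bayes cost of an unknown horizon.

Let $U_{j,n}(M)$ be Lai's confidence bound for $\theta_j$, based on $n$ observations and a horizon $M$, with the boundary of Chernoff and Ray (1965). Given a nondecreasing *effective horizon* $M(t)\ge1$, let $\varphi_M$ be the rule that samples each population once and then proceeds as follows:

$$\text{At stage }t,\text{ sample from a population with the largest }U_{j,T_j(t-1)}(M(t)).\tag{1.2}$$

This rule does not use the prior. Write $L=\log N$. Under the conditions of Sections 2 and 3, the benchmark for a known horizon is
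$$r_N^*=\tfrac12AL^2-\tfrac32AL\log L+BL+o(L).$$
We show that (1.2) with $M(t)\sim t\log t$ has risk at most
$$\tfrac12AL^2-\tfrac12AL\log L+BL+o(L),\tag{1.3}$$
with the same $B$. No single rule satisfies (1.3) with a smaller constant in place of $B$.

Here is a heuristic explanation. Acting at stage $N$ as if the horizon were $M(N)$ adds $AL\log(M(N)/N)$ to the cost of sampling inferior populations. Acting at stage $t$ as if it were $M(t)$ loses $A(\log t)/M(t)$ through neglect of the best population. For $M(t)=ct\log t$, the net excess over $r_N^*$ is $AL(\log L+\log c+c^{-1}-1)$, which is least at $c=1$.

Section 2 develops the boundary crossing estimates. Section 3 states the main results, Theorems 3–5, and proves their upper bounds. Section 4 proves the lower bounds, which hold for all rules, including those that know the prior. Section 5 gives examples.

## 2. Boundary crossing properties of the confidence bounds

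Let $D$ be an open interval such that, for some $r>0$, $\psi''$ is uniformly continuous and bounded away from $0$ and $\infty$ on the $r$-neighborhood of $D$. This is condition (2.1) of Lai (1987). The parameters lie in a nondegenerate closed interval $J$ whose closed $d_0$-neighborhood is contained in $D$, for some $0<d_0\le1$. Any compact interval inside the natural parameter space can serve as $J$. For normal populations we may take $J=D=\mathbb R$.

The letters $c$ and $C$ denote positive constants that may depend on the model, the prior and the function $g$ below. On $D$ we have $I(\theta,\lambda)\asymp(\theta-\lambda)^2$ and
$$E_\theta e^{v(Y-\mu(\theta))}\le e^{Cv^2},\qquad |v|\le r/2,$$
so that $\psi'''$ is bounded. By *Chernoff's bound* we mean this inequality combined with Doob's maximal inequality.

Let $Y_1,Y_2,\dots$ be observations with parameter $\theta$. Put $W_n=\sum_{i\le n}(Y_i-\mu(\theta))$, and let $\hat\theta_n$ be the maximum likelihood estimate in the closure of $D$. Fix a nonincreasing function $g\ge0$ on $(0,\infty)$ with the Chernoff–Ray expansion
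$$g(v)=\log v^{-1}-\tfrac12\log\log v^{-1}-\tfrac12\log16\pi+o(1),\qquad v\to0.\tag{2.1}$$
Define
$$U_n(M)=\inf\{\lambda\in D:\lambda\ge\hat\theta_n,\ nI(\hat\theta_n,\lambda)\ge g(n/M)\},\qquad\inf\varnothing=\infty.$$
Then $U_n(M)$ is nondecreasing in $M$, and for $\lambda\in D$,
$$U_n(M)\le\lambda\iff\hat\theta_n\le\lambda\ \text{ and }\ nI(\hat\theta_n,\lambda)\ge g(n/M).\tag{2.2}$$
Let $\mathcal C(M,d)$ be the event that $U_n(M)\le\theta-d$ for some $n\ge1$.

**THEOREM 1.** *Let $\theta\in J$ and $\sigma^2=\psi''(\theta)$.*

(i) *$P_\theta\{\mathcal C(M,d)\}\le C/(Md^2)$ for $M\ge1$ and $0<d\le d_0$.*

(ii) *As $L\to\infty$,*
$$P_\theta\{\mathcal C(M,d)\}\le\frac{2+o(1)}{M\sigma^2d^2},$$
*uniformly in $\theta$, $M\le e^L$ and $d\le L^{-12}$ such that $\ell=\log(M\sigma^2d^2)\ge L^{1/3}$.*

PROOF. (i) Theorem 1(ii) of Lai (1987) concerns bounds built from a function $g_1\ge0$ such that $\sup_{v\ge a}g_1(v)/v<\infty$ for all $a>0$, $g_1(v)\sim\log v^{-1}$ as $v\to0$, and $g_1(v)\ge\log v^{-1}+\xi\log\log v^{-1}$ for small $v$. It states that the crossing probability is
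$$O\big((Md^2)^{-1}(\log Md^2)^{-\xi-1/2}\big),\qquad M\to\infty.$$
This holds uniformly in $\theta,\theta-d\in D$ and $d\ge\alpha_M$, whenever $\alpha_M\to0$ and $M\alpha_M^2\to\infty$. Apply it with $g_1(v)=g(v/10)$, $\xi=-\frac12$ and horizon $M/10$. Since $\alpha_M$ is arbitrary and (i) is trivial for bounded $Md^2$, (i) follows.

(ii) Put $\lambda=\theta-d$ and $z=\{2g(n/M)\}^{1/2}\le CL^{1/2}$. By Chernoff's bound, a crossing with $n>L^2/d^2$ has probability at most $e^{-cL^2}$.

Next consider a crossing with $n<L^{-3}/d^2$. Then $\lambda-\hat\theta_n\ge czn^{-1/2}>dL$. Since $I^{1/2}$ is Lipschitz in its second argument,
$$nI(\hat\theta_n,\lambda-dL)\ge(z/\sqrt2-CL^{-1/2})^2\ge g(n/M)-C\ge g(C'n/M).$$
Hence $\mathcal C(M/C',dL)$ occurs. By (i) this has probability $O(L^{-2}/(Md^2))$.

For the remaining $n$ we use the method of mixtures of Robbins and Siegmund (1970). Put $s=n\sigma^2d^2$, so that $cL^{-3}\le s\le CL^2$. By (2.1),
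$$z^2\sim2\ell,\qquad e^{z^2/2}\sim\frac{e^\ell}{4s(\pi\ell)^{1/2}}.\tag{2.3}$$
The root $\theta^\circ<\lambda$ of $nI(\theta^\circ,\lambda)=z^2/2$ lies within $CL^2d$ of $\theta$. At a crossing the sample mean is at most $\mu(\theta^\circ)$, so Taylor's formula gives
$$-dW_n\ge s+zs^{1/2}-O(L^4d).$$
Fix $0<\eta<1$ and define
$$f(v)=8\ell^2e^{-\ell}v^{-3}e^{-2(1-\eta)\ell/v},\qquad Q_n=\int_1^{L^3}e^{-vdW_n-nI(\theta,\theta-vd)}f(v-1)\,dv.$$
Then $Q_n$ is a positive martingale with $Q_0\le\int_0^\infty f=2e^{-\ell}(1-\eta)^{-2}$.

Uniformly in $v\le L^3$ we have $nI(\theta,\theta-vd)=sv^2/2+o(1)$. At a crossing, the exponent in $Q_n$ is therefore at least
$$\tfrac12z^2+zs^{1/2}-\tfrac12s(v-1-zs^{-1/2})^2-o(1).$$
Restrict the integral to $|v-1-zs^{-1/2}|\le(z/s)^{1/2}$. On this interval,
$$f(v-1)\ge(1-o(1))\,8\ell^2e^{-\ell}s^{3/2}z^{-3}e^{-zs^{1/2}}.$$
Thus, by (2.3),
$$Q_n\ge(1-o(1))\,8\ell^2e^{-\ell}s^{3/2}z^{-3}(2\pi/s)^{1/2}e^{z^2/2}=1-o(1).$$
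Apply the maximal inequality to $Q_n$ and let $\eta\to0$. □

We also need to describe a typical sample from an inferior population. For $\theta<\theta^*$ in $J$, put
$$\Delta=\theta^*-\theta,\qquad I=I(\theta,\theta^*),\qquad\sigma^2=\psi''(\theta^*),$$
$$L=\log M,\qquad\ell=\log(M\sigma^2\Delta^2),\qquad x=\ell-\tfrac32\log\ell-\log(8\sqrt\pi).\tag{2.4}$$
Call the pair $(\theta,\theta^*)$ *admissible* if $\ell\ge L^{1/3}$ and $\Delta\le L^{1/10}$. Call it *close* if also $\Delta\le L^{-12}$. Let
$$n_0=\lceil\ell/(2I)\rceil,\qquad n_1=\lceil\ell/I\rceil,\qquad n_2=\lceil2\ell/I\rceil,$$
and call $n$ *central* if $|nI-\ell|\le2\ell^{0.6}$. The log likelihood ratio of $\theta$ to $\theta^*$ is $X_n=nI-\Delta W_n$. Put $\chi=(\Delta W_{n_1})^2/(4\ell)$. Terms of this kind are familiar from Pollak and Siegmund (1975).

**LEMMA 1.** *The following hold as $M\to\infty$, uniformly over admissible pairs. There is an event $G$, determined by $Y_1,\dots,Y_{n_2}$, with $P_\theta(G^c)\le\exp(-L^{1/40})$, on which*
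$$|X_n-nI|\le\ell^{0.55}\quad\text{for all }n\le n_2.\tag{2.5}$$
*Every stopping time $\tau\le n_2$ satisfies $I\,E\tau=E(X_\tau;G)+o(1)$.*

*For close pairs, $G$ can be chosen so that $E(\chi;G)\to\frac12$ and, on $G$, for all central $n$,*
$$\begin{gathered}X_n-X_{n-1}=o(1),\qquad g(n/M)=x+o(1),\\ nI(\hat\theta_n,\theta)=\chi+o(1),\qquad\tfrac12n\sigma^2(\hat\theta_n-\theta)^2=\chi+o(1).\end{gathered}\tag{2.6}$$

PROOF. By Chernoff's bound, (2.5) fails with probability at most $C\exp(-c\ell^{0.1})$. For close pairs, the same bound covers two further requirements: $\Delta|W_n-W_{n_1}|\le\ell^{0.35}$ for central $n$, and $|Y_n-\mu(\theta)|\le L^2$ for $n\le n_2$. Let $G$ be the event that the relevant requirements hold.

Wald's identity gives $I\,E\tau=EX_\tau$. Since $EX_\tau^2\le C\ell^2$, the Schwarz inequality shows that $G^c$ contributes $o(1)$.

For close pairs and central $n$, we have $n\sigma^2\Delta^2=2\ell(1+O(\ell^{-0.4}))$. With (2.1) this gives $g(n/M)=x+o(1)$. On $G$, we have $|X_n-X_{n-1}|\le I+\Delta L^2$ and $\hat\theta_n-\theta=(1+O(\Delta))W_n/(n\sigma^2)$. Also $(\Delta W_n)^2-(\Delta W_{n_1})^2=O(\ell^{0.9})$. These facts give (2.6). Finally, $E\chi\to\frac12$ and $E\chi^2=O(1)$. □

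## 3. Allocation rules with an effective horizon

From now on, $H$ has a Lipschitz density $h$ on $J^k$ such that
$$h>0,\qquad h(\boldsymbol\theta)+|\nabla h(\boldsymbol\theta)|\le C(1+|\boldsymbol\theta|)^{-k-2}.\tag{3.1}$$
The coordinates need not be independent. When $J=\mathbb R$, every nonsingular normal prior qualifies.

Let $\theta_{-j}$ denote the coordinates other than $\theta_j$, and let $\theta_j^*$ be their maximum. Lai's constant is
$$A=\sum_j\int h(\theta_{-j},\theta_j^*)\,d\theta_{-j}>0,$$
where $\theta_j^*$ occupies the $j$th position. For an inferior population put
$$\Delta_j=\theta^*-\theta_j,\qquad w_j=\frac{\mu(\theta^*)-\mu(\theta_j)}{I(\theta_j,\theta^*)}.$$
Then $w_j\asymp1/\Delta_j$, and $w_j=2/\Delta_j+O(1)$ for $\Delta_j\le1$. Define a measure on $(0,\infty)$ by
$$\nu(dy)=\sum_jE_H\{w_j;\ \psi''(\theta^*)^{1/2}\Delta_j\in dy\}.$$
By (3.1), $\nu$ has density $2A/y+O(1)$ on $(0,1]$, and $\nu(y,\infty)\le C/y$. We may therefore define
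$$B=A\{2-\log(8\sqrt\pi)\}+\lim_{y\downarrow0}\{\nu(y,\infty)+2A\log y\},$$
$$b(M)=\tfrac12AL^2-\tfrac32AL\log L+BL,\qquad L=\log M.\tag{3.2}$$

In the next lemma $x$ is given by (2.4) for the pair $(\theta_j,\theta^*)$.

**LEMMA 2.** *As $M\to\infty$,*
$$\sum_j\int_{\rm admissible}w_j\,dH=AL+o(L),\qquad\sum_j\int_{\Delta_j>L^{-12}}w_j\,dH=O(\log L),$$
$$\sum_j\int_{\rm admissible}w_j\,(x+\tfrac12)\,dH=b(M)+o(L).$$

PROOF. Substitute $\ell=L+2\log y$. The density $2A/y$ on $(0,1]$ becomes $A\,d\ell$, with admissible range $L^{1/3}\le\ell\le L$. Moreover,
$$\int_{L^{1/3}}^L(x+\tfrac12)\,d\ell=\tfrac12L^2-\tfrac32L\log L+\{2-\log(8\sqrt\pi)\}L+o(L).$$
The rest of $\nu$ is a finite signed measure whose total mass is the limit in the definition of $B$. On the admissible range, $(x+\frac12)/L$ is bounded, and it tends to $1$ for fixed $y$. Dominated convergence completes the proof. □

For an effective horizon $M(\cdot)$, put
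$$S_N=\sum_{t\le N}\frac{\log t}{M(t)},\qquad V_N=\sum_{t\le N}\frac1{M(t)}.$$

**THEOREM 2.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every nondecreasing $M(\cdot)\ge1$ and every $N$, with $L=\log M(N)$,*
$$r_N(\varphi_M)\le b(M(N))-AL+AS_N+\varepsilon(L+S_N)+C_\varepsilon\{1+(1+L)^{1/3}V_N\}.\tag{3.3}$$

PROOF. Write $M=M(N)$. Since $r_N\le CN\le CMV_N$, we may assume that $L$ is large. Fix an inferior population $\Pi_j$ and use the notation (2.4) with $\theta=\theta_j$. The events $\mathcal C$ refer to a best population, so they are independent of the sample from $\Pi_j$.

We start from Lai's counting argument. Let $d\le\min(\Delta/3,d_0)$, and suppose that $nI(\theta+d,\theta^*-d)\ge g(n/M)$ for all $n\ge n_*$. If $\Pi_j$ is sampled at stage $t$ after $n\ge1$ observations, then either $\mathcal C(M(t),d)$ occurs or $U_{j,n}(M)>\theta^*-d$. For $n\ge n_*$, the latter requires $\hat\theta_n>\theta+d$. Theorem 1(i) and Chernoff's bound give
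$$ET_j(N)\le1+n_*+Cd^{-2}(1+V_N).\tag{3.4}$$

*Large gaps: $\Delta>L^{-12}$.* Take $d=L^{-1/8}\min(\Delta,1)$ and $n_*=(1+CL^{-1/8})L/I$. For admissible pairs in this range, $x=L+O(\log L)$. By Lemma 2, the range contributes at most
$$\sum_j\int_{\text{admissible, not close}}w_j(x-\tfrac12)\,dH+o(L)+CL^{1/3}V_N.\tag{3.5}$$

*Small gaps: $\ell<L^{1/3}$.* The gaps have bounded densities. Those with $\Delta\le M^{-1/2}$ therefore contribute at most $CN/M\le CV_N$. For the others, use (3.4) with $d=\Delta/3$ and $n_*=C(1+\ell^+)/\Delta^2$. They contribute $O(L^{2/3}+L^{1/3}V_N)$.

*Close pairs.* Put $\lambda=\theta^*-\Delta/L^2$ and
$$\tau=n_2\wedge\min\{n\ge n_0:U_{j,n}(M)\le\lambda\}.$$
On $G$, for $n_0\le n\le n_2$, we have $\hat\theta_n-\theta=O(\Delta\ell^{-0.45})$ and
$$nI(\hat\theta_n,\lambda)=nI(\hat\theta_n,\theta^*)+o(1)=X_n+nI(\hat\theta_n,\theta)+o(1).$$
This equals $nI+O(\ell^{0.55})$, while $g(n/M)=\ell+O(\log\ell)$. Hence $\tau-1$ and $\tau$ are central on $G$. Since the boundary has not been crossed at $\tau-1$, (2.6) gives $X_\tau\le x-\chi+o(1)$. By Lemma 1,
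$$I\,E\tau\le x-\tfrac12+o(1).\tag{3.6}$$
Together with (3.5) and Lemma 2, this accounts for $b(M)-AL+o(L)$.

It remains to bound the observations from $\Pi_j$ beyond the first $\tau$. They occur at stages $t>n_0$. Fix $0<\eta<\frac12$, and separate them according to whether $\mathcal C(M(t),(1-\eta)\Delta)$ occurs.

Consider first those for which it occurs, and fix $t$. The condition $t>n_0$ implies $\Delta\ge t^{-1/2}$. Where Theorem 1(ii) applies, the expected loss at stage $t$ is at most $(1+o(1))(1-\eta)^{-2}w_j/M(t)$. Where it does not, $M(t)\Delta^2\le C\exp(L^{1/3})$, and the expected loss is at most $C\min\{\Delta,1/(M(t)\Delta)\}$. Since $\nu(ct^{-1/2},\infty)\le A\log t+C$, integration and summation give at most
$$(1+o(1))(1-\eta)^{-2}AS_N+CL^{1/3}V_N.\tag{3.7}$$

The number of the other observations is at most $Z1_F$. Here
$$Z=\#\{n:U_{j,n}(M)>\theta+\eta\Delta\},$$
and $F$ is the event that a $(\tau+1)$st observation is taken from $\Pi_j$ by stage $N$. Splitting the count as in (3.4), and using Minkowski's inequality, we get $(EZ^2)^{1/2}\le C_\eta\ell/\Delta^2$. Hence $E(Z;G^c)=o(\Delta^{-2})$.

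On $F\cap G$, let $t>n_0$ be the stage of that observation. There are two possibilities.

- If $M(t)\ge L^7/\Delta^2$, then $\mathcal C(L^7/\Delta^2,\Delta/L^2)$ occurs, because $U_{j,\tau}(M(t))\le\lambda$. This event has probability $O(L^{-3})$.
- Otherwise $g(\tau/M(t))=O(\log L)$, so $U_{j,\tau}(M(t))\le\theta+\Delta/2$. Then $\mathcal C(M(n_0),\Delta/2)$ occurs.

Both events are independent of $Z$. By Theorem 1(i),
$$\Delta\,E(Z;F)\le\frac{o(1)}\Delta+\frac{C_\eta}\Delta\,\frac{n_0}{M(n_0)}1_{\{n_0<N\}}.$$
The first term integrates to $o(L)$. For the second, note that
$$n_0/M(n_0)\le2\sum_{n_0/2\le t\le n_0}1/M(t).$$
For fixed $t$, the close gaps with $n_0/2\le t\le n_0$ have $\int d\Delta/\Delta=O(\log L)$. The second term thus integrates to $O(V_N\log L)$. Taking $\eta$ small in (3.7) proves (3.3). □

Now let $N$ be random, independent of the parameters and observations, with
$$p_t=P(N=t),\qquad\alpha_t=P(N\ge t).$$
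Minimizing $Er_N(\varphi)$ is the bandit problem with discount sequence $(\alpha_t)$.

Join the points $(\sum_{s\le t}\alpha_s,\sum_{s\le t}p_s)$, $t\ge0$, by a polygon. Its $t$th segment has slope equal to the hazard rate $p_t/\alpha_t$. Define $1/M(t)$ as the slope, over that segment, of the least concave majorant of the polygon. If $N$ is bounded, keep $M$ constant beyond its range. This is the construction used by Grenander (1956) for monotone hazard rates.

The function $M\ge1$ is nondecreasing. It is the reciprocal hazard rate when that rate is nonincreasing. It is identically $N$ when $N$ is constant.

**THEOREM 3.** *As $K\to\infty$, uniformly over all horizon distributions with $E(\log N)^4\le K^4$,*
$$\inf_\varphi Er_N(\varphi)=E\,b(M(N))+o(K)=Er_N(\varphi_M)+o(K).\tag{3.8}$$
*In particular, for a fixed horizon, $r_N^*=b(N)+o(\log N)$.*

PROOF OF THE UPPER BOUND. Let $q_t=\alpha_t/M(t)$ be the increments of the majorant. They are nonincreasing and sum to $1$. The majorant lies above the polygon and touches it wherever its slope changes. Hence
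$$q_t\le1/t,\qquad\sum_{s\ge t}q_s\le\alpha_t,\qquad P\{M(N)\ge y\}=\sum_{t:M(t)\ge y}q_t.\tag{3.9}$$
Regard $q$ as a distribution of $t$. For $y\ge1$,
$$q\{t\ge yM(t)\}\le1/y,\qquad q\{M(t)\ge yt\}\le(1+K)/y.\tag{3.10}$$
For the first inequality, the smallest such $t$ has $\alpha_t=q_tM(t)\le1/y$. The second follows from $\sum_t\alpha_t/t\le1+E\log N$. Also $q\{M(t)\ge y^2\}\le P(N\ge y)+1/y$, so
$$E\{\log M(N)\}^4\le CK^4.\tag{3.11}$$

By (3.9) and (3.10),
$$ES_N=\sum_tq_t\log t\le E\log M(N)+1,\qquad EV_N^2\le2\sum_s\frac1{M(s)}\sum_{t\ge s}q_t\le2.$$
Take expectations in (3.3), applying the Schwarz inequality to its last term. This gives $Er_N(\varphi_M)\le Eb(M(N))+o(K)$. □

The next two theorems assume no distribution for the horizon.

**THEOREM 4.** (i) *For $M(t)=t\log(t+2)$,*
$$r_N(\varphi_M)\le r_N^*+A\log N\log\log N+o(\log N).$$
*Moreover, for every $\boldsymbol\theta\in J^k$ and every inferior $\Pi_j$, this rule meets the Lai–Robbins bound*
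$$E_{\boldsymbol\theta}T_j(N)\le(1+o(1))(\log N)/I(\theta_j,\theta^*).$$

(ii) *Every rule $\varphi$ satisfies*
$$\limsup_{N\to\infty}\frac{r_N(\varphi)-r_N^*-A\log N\log\log N}{\log N}\ge0.$$

A rule may do better at some horizons by doing worse at others. The possibilities are as follows.

**THEOREM 5.** *For a sequence $\pi(n)\in[0,\infty]$, the following are equivalent.*

(a) *There are a rule $\varphi$ and a constant $C$ such that, for all large $n$ and all $e^{n-1}<N\le e^n$,*
$$r_N(\varphi)\le r_N^*+A\{\pi(n)+C\}\log N.\tag{3.12}$$

(b) *There are $\varphi$ and $C$ such that (3.12) holds at $N=\lfloor e^n\rfloor$ for all large $n$.*

(c) $\displaystyle\sup_m\sum_{m\le n<2m}e^{-\pi(n)}<\infty$.

Condition (c) is Kraft's inequality for code lengths, up to a constant, on each dyadic block. Thus the excess risk, in units of $A\log N$, behaves like the length of a description of $\lceil\log N\rceil$.

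We prove the constructive parts here, using the lower bound $r_N^*\ge b(N)-o(\log N)$ from Section 4. By (3.2), for $|y|\le C\log\log N$,
$$b(Ne^y)=b(N)+Ay\log N+O((\log\log N)^2).\tag{3.13}$$

PROOF OF THEOREM 4(i). Here $S_N=\log N+O(1)$ and $V_N=O(\log\log N)$. The first assertion follows from (3.3) and (3.13). The second follows from (3.4) with the choices made for large gaps. □

PROOF THAT (c) IMPLIES (a). Replacing $\pi(n)$ by $\min\{\pi(n),2\log n\}$ preserves (c), so assume that $\pi(n)\le2\log n$. Let
$$M(t)=\min\{e^{n+\pi(n)}:n\ge1,\ e^n\ge t\}.$$
Then $1/M(t)\le\sum_{n\ge\log t}e^{-n-\pi(n)}$. By (c),
$$S_N\le\sum_{n\le\log N}ne^{-\pi(n)}+C\log N=O(\log N),$$
and similarly $V_N=O(\log\log N)$. For $e^{n-1}<N\le e^n$ we have $0\le\log(M(N)/N)\le\pi(n)+1$. Apply (3.3) and (3.13). □

## 4. Lower bounds on the Bayes risk and the proofs of Theorems 3–5

Fix a rule $\varphi$ and a large number $K$. Call an observation from an inferior population $\Pi_i$ *early* if it is preceded by fewer than $K^3/\Delta_i^2$ observations from $\Pi_i$, and *late* otherwise.

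Let $\mathcal E_t$ be the Bayes expected loss from early observations in the first $t$ stages. Let $m_t$ be the Bayes expected loss from a late observation at stage $t$. Then $\mathcal E_t$ is nonnegative and nondecreasing, and
$$r_N(\varphi)=\mathcal E_N+\sum_{t\le N}m_t.\tag{4.1}$$
The following inequality shows that, at any one stage, little past experimentation forces a high current rate of error. Its proof refines the change of measure of Lai and Robbins (1985) by means of a data-dependent weight.

**LEMMA 3.** *There are numbers $\rho_t\ge0$, depending on $\varphi$ and $K$, with $\sum_t\rho_t/t\le C$, such that*
$$\mathcal E_t+Mm_t\ge b(M)-o(\log t)-\rho_t$$
*as $K\to\infty$, uniformly in $\varphi$ and in $t,M$ satisfying*
$$K^{2/5}\le\log t\le K^2,\qquad|\log(M/t)|\le K^{1/10}.\tag{4.2}$$

PROOF. Put $L=\log M$. Call stage $t$ *light* if $T_{\varphi_t}(t-1)<t/K^6$. For $t$ in the range (4.2), let
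$$\rho_t=CK^2\sum_jE\{\Delta_j^{-1};\ \Delta_j\ge e^{-K^2},\ \text{stage }t\text{ is light}\},$$
and put $\rho_t=0$ otherwise. A block of stages $[s,2s)$ in this range contains at most $3ks/K^6$ light stages. There are $O(K^2)$ such blocks, and $E(\Delta_j^{-1};\Delta_j\ge e^{-K^2})=O(K^2)$. Hence $\sum_t\rho_t/t\le C$.

*Reduction to one coordinate.* Fix $j$ and $\theta_{-j}$. Write $\theta^*=\theta_j^*$, regard $h$ as a function of the $j$th coordinate, and put $\omega=(1+|\theta_{-j}|)^{-k-2}$. Call $\theta_{-j}$ *regular* if
$$h(\theta^*)\ge\omega/L\quad\text{and}\quad\theta^*+L^{-2}\in J.$$
The contribution of a given $\theta_{-j}$ to the last integral in Lemma 2 is at most
$$CL\Big\{Lh(\theta^*)+\omega+\int h(\theta)\,d\theta\Big\}.$$
Since $h>0$, the set where the first condition fails decreases to the empty set. The set where the second fails is a strip on which $\int\omega=O(L^{-2})$. By dominated convergence, irregular values contribute $o(L)$, and we discard them.

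For regular $\theta_{-j}$ and admissible $\theta<\theta^*$, put
$$\mathcal D(\theta)=[\Delta/L^3,\ \min(\Delta,L^{-2})].$$
By (3.1), for $\delta\in\mathcal D(\theta)$,
$$h(\theta^*+\delta)\ge c\,h(\theta)/L,\qquad h(\theta^*+\delta)\ge(1-o(1))h(\theta)\ \text{ for close pairs}.\tag{4.3}$$
By (4.2), $t\Delta^2\ge c\exp(L^{1/3}-K^{1/10})$, which exceeds every fixed power of $K$. Thus, for large $K$,
$$t\delta^2\ge K^9,\qquad t/K^6\ge n_2,\qquad n_2\le K^3/\Delta^2.\tag{4.4}$$

*Change of measure.* Let $n=T_j(t-1)$, and let $F$ be the event that $\varphi_t\ne j$ and stage $t$ is not light. If $\Pi_j$ has parameter $\theta^*+\delta$ with $\delta\in\mathcal D(\theta)$, then on $F$ the observation at stage $t$ is late, by (4.4). Its loss is at least $\mu(\theta^*+\delta)-\mu(\theta^*)$.

We distribute this loss over the inferior values $\theta$. Let $u_1$ be the normal density with mean $\hat\theta_n$ and variance $1/(n\sigma^2)$, with $u_1=0$ if $n=0$. Let $u_2(\theta)=1/(2L\Delta)$ for $e^{-L}\le\Delta\le e^L$, and $u_2=0$ otherwise. Put
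$$u=(1-L^{-1})u_1+L^{-1}u_2.$$
For every history, $\int u(\theta)\,d\theta\le1$.

Insert this integral into the expected loss and change measure from $\theta^*+\delta$ to $\theta$. The parameters with this $\theta_{-j}$ for which $\Pi_j$ is best then contribute at least $\int_{\rm admissible}E_\theta(\kappa1_F)\,d\theta$ to $m_t$, where
$$\kappa=u(\theta)e^{-X_n}\int_{\mathcal D(\theta)}\{\mu(\theta^*+\delta)-\mu(\theta^*)\}\,h(\theta^*+\delta)\,e^{-\delta Z-nI(\theta^*,\theta^*+\delta)}\,d\delta$$
and $Z=n\{\mu(\theta^*)-\mu(\theta)\}-W_n$. These parameter regions are disjoint for different $j$.

When $\Pi_j$ has parameter $\theta$, its first $n_2$ observations are early. Also $n\wedge n_2$ is a stopping time for its sample, once the other samples and the randomization are given. By Wald's identity, these observations contribute at least $h(\theta)w_jE_\theta X_{n\wedge n_2}$ to the integrand of $\mathcal E_t$. Therefore
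$$\mathcal E_t+Mm_t\ge\sum_j\int_{\text{regular, admissible}}w_j\,E_\theta\Xi\ dH,\qquad\Xi=X_{n\wedge n_2}+\frac{M\kappa1_F}{h(\theta)w_j}.\tag{4.5}$$

*A bound on each sample path.* Suppose that $G$ occurs and stage $t$ is not light.

If $nI>\ell+2\ell^{0.6}$, then (2.5) gives $\Xi\ge\ell\ge x+1$. In all other cases $n<n_2$. Then (4.4) excludes $\varphi_t=j$, so $F$ occurs, and $|Z|\le C\ell/\Delta$.

If $nI<\ell-2\ell^{0.6}$, keep only $L^{-1}u_2$ and the range $\Delta/L^3\le\delta\le2\Delta/L^3$. The last exponential in $\kappa$ is then $1+o(1)$. By (4.3),
$$\frac{M\kappa}{h(\theta)w_j}\ge cL^{-9}e^{\ell-X_n}\ge cL^{-9}\exp(\ell^{0.6})\ge2\ell.$$
Again $\Xi\ge x+1$.

If $n$ is central and the pair is not close, then $\Xi\ge X_n\ge x+1-CL^{0.6}$.

Finally, let $n$ be central and the pair close. Then $Z\sim2\ell/\Delta$, and (2.6) gives
$$u(\theta)\ge(1-o(1))(\ell/\pi)^{1/2}\Delta^{-1}e^{-\chi}.$$
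Restrict the integral in $\kappa$ to $\delta\le\Delta\ell^{-3/4}$, where $nI(\theta^*,\theta^*+\delta)=o(1)$. By (4.3), it is at least
$$(1-o(1))\,h(\theta)\sigma^2Z^{-2}=(1-o(1))\,h(\theta)\sigma^2\Delta^2/(4\ell^2).$$
Since $w_j\sim2/\Delta$, the definition of $x$ yields
$$\Xi\ge X_n+(1-o(1))e^{x-\chi-X_n}\ge x-\chi+1-o(1).$$
The last step is minimization over the value of $X_n$.

*Integration.* On $G$, a light stage still has $\Xi\ge-\ell^{0.55}$. By Lemma 1, the event $G^c$ costs $o(1)$. Thus
$$E_\theta\Xi\ge x+\tfrac12-o(1)-CL^{0.6}1_{\{\text{not close}\}}-CL\,P_\theta\{\text{stage }t\text{ is light}\}.$$
Substitute this in (4.5) and apply Lemma 2. The last term integrates to at most $\rho_t$. □

**LEMMA 4.** *Let the horizon satisfy $E\log N\le K$. Suppose that $0\le q_t\le2/t$ and $\sum_{s\ge t}q_s\le\alpha_t$ for all $t$. Put $M_t=\alpha_t/q_t$ when $q_t>0$, and let $\mathcal T$ be the set of such $t$ for which $(t,M_t)$ satisfies (4.2). Then, uniformly in $\varphi$ and in these sequences,*
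$$Er_N(\varphi)\ge\sum_{t\in\mathcal T}q_t\,b(M_t)-o(K).$$

PROOF. Since $\mathcal E_t$ is nonnegative and nondecreasing, $E\mathcal E_N\ge\sum_tq_t\mathcal E_t$. By (4.1),
$$Er_N(\varphi)\ge\sum_{t\in\mathcal T}q_t(\mathcal E_t+M_tm_t).$$
Apply Lemma 3, noting that $\sum_tq_t\log t\le E\log N\le K$ and $\sum_tq_t\rho_t\le C$. □

PROOF OF THE LOWER BOUND IN THEOREM 3. Use the weights in (3.9), for which $M_t=M(t)$. It suffices to show that the indices outside $\mathcal T$ contribute $o(K)$ to
$$\sum_tq_t\,b(M(t))=Eb(M(N)).$$
By (3.9), (3.10) and Markov's inequality, the indices with $\log t>K^2$ or $|\log(M(t)/t)|>K^{1/10}$ have $q$-mass $O(K^{-4})$. By (3.11) and the Schwarz inequality, they contribute $O(1)$. The other excluded indices have $\log M(t)\le2K^{2/5}$, so they contribute $O(K^{4/5})$. □

PROOF OF THEOREM 4(ii). Suppose, to the contrary, that for some $\varepsilon>0$ and all large $N$,
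$$r_N(\varphi)\le b(N)+A\log N\log\log N-\varepsilon\log N.\tag{4.6}$$
We use a random horizon to rule this out. Luo and Schapire (2014) use horizon priors in a related way for online prediction.

Fix $R>1$ and let $a\to\infty$. Give $N$ hazard rate $0$ for $\log t<a$, and $\gamma_t/(t\log t)$ thereafter. Here $\gamma_t=1$ if $\log t\le Ra$, and $\gamma_t=5$ otherwise. Uniformly on the two ranges,
$$\alpha_t\sim\frac a{\log t}\quad(a\le\log t\le Ra),\qquad\alpha_t\sim\frac1R\Big(\frac{Ra}{\log t}\Big)^5\quad(\log t>Ra).$$
Hence $K=\{E(\log N)^4\}^{1/4}\asymp a$, and
$$E(\log N;\ \log N\le Ra)\sim a\log R,\qquad E(\log N;\ \log N>Ra)\sim\tfrac54a.$$

Apply Lemma 4 with $q=p$, so that $M_t=t(\log t)/\gamma_t$. Within the support of $p$, only indices with $\log t>K^2$ are excluded, and they contribute $O(1)$. By (3.13),
$$Er_N(\varphi)\ge E\{b(N)+A\log N\log\log N\}-\tfrac54Aa\log5-o(a).$$
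Comparison with (4.6) gives $\varepsilon\log R\le\frac54A\log5$. This is false for large $R$. □

COMPLETION OF THE PROOF OF THEOREM 5. Clearly (a) implies (b), so assume (b). For large $m$, let $\mathcal N$ be the set of $n\in[m,2m)$ with $\pi(n)\le2\log m$, and put
$$Z=\sum_{n\in\mathcal N}e^{-\pi(n)}.$$
The other indices add at most $1/m$ to the sum in (c). It therefore suffices to bound $Z$, and we may assume that $Z\ge1$.

Let $N_n=\lfloor e^n\rfloor$. For $n\in\mathcal N$, give the horizon $N_n$ probability $\bar p_n=e^{-\pi(n)}/Z\ge m^{-3}$, and put $a_n=P(N\ge N_n)$. Spread $q$-mass $\bar p_n$ uniformly over $(N_{n-1},N_n]$. These weights satisfy the conditions of Lemma 4 with $K=2m$. On that block,
$$\log(M_t/N_n)=\pi(n)+\log Z+\log a_n+O(1)=O(\log m),$$
so all its indices belong to $\mathcal T$.

Lemma 4 and (3.13) give
$$\sum_n\bar p_n\,r_{N_n}(\varphi)\ge\sum_n\bar p_n\big[b(N_n)+An\{\pi(n)+\log Z+\log a_n\}\big]-O(m).$$
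Now $\sum_n\bar p_n\log a_n^{-1}\le\int_0^1\log y^{-1}\,dy=1$. Comparison with (b) yields $m\log Z=O(m)$, which proves (c). □

## 5. Examples and discussion

EXAMPLE 1. For geometric discounting, $\alpha_t=\beta^{t-1}$ and $M(t)\equiv(1-\beta)^{-1}$. With $L=-\log(1-\beta)$, Theorem 3 shows that the minimal discounted regret is
$$b((1-\beta)^{-1})+o(L),\qquad\beta\to1.$$
Lai (1987) announced that his rule with horizon $(1-\beta)^{-1}$ is asymptotically optimal for this problem. With the boundary (2.1) it is optimal to within $o(L)$, even for dependent priors. Since $(1-\beta)N$ is asymptotically exponential, revealing $N$ in advance would save $(\gamma A+o(1))L$, where $\gamma$ is Euler's constant.

EXAMPLE 2. In Theorem 5, take $\pi(n)=0$ when $n$ is a power of 2, and $\pi(n)=\log n$ otherwise. One rule is then within $O(\log N)$ of Bayes at all the horizons $\lfloor\exp(2^i)\rfloor$. It is also within $A\log N\log\log N+O(\log N)$ of Bayes at every horizon. Conversely, if a rule is within $O(\log N)$ of Bayes along a set of horizons $\lfloor e^n\rfloor$, that set has boundedly many elements in each interval $[N,N^2]$.

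Theorem 3 shows that the one-armed boundary of Chernoff and Ray, including its constant $16\pi$, serves for all the horizon distributions considered there. To the accuracy of that theorem, uncertainty about the horizon affects the rule only through the number substituted for $N$. Theorem 4 identifies the best substitution when no horizon is favored. The choice $t\log t$ is the reciprocal hazard rate of a law with $P(N\ge t)$ proportional to $1/\log t$, and a truncation of this law is the unfavorable distribution used in the proof.

The results are asymptotic, with $k$ and $H$ fixed. Like Lai's, they require $\psi''$ to be bounded above and below. Bernoulli populations are therefore covered when the prior keeps the success probabilities in a compact subinterval of $(0,1)$. Beta priors on the whole unit interval are not covered.
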